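\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Multi-Teacher Aggregation in Log-Loss:\\ An Exact Transfer Principle from Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

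\begin{abstract}
Ensemble theory is largely written for squared error, while distillation is judged by Kullback--Leibler (KL) divergence. We prove a transfer principle between the two. Every monotone, location- and scale-equivariant rule for combining real numbers lifts to an explicit operator for combining teacher distributions. For every target, the KL error of the operator is at most the squared error of the rule applied to the teachers' deviance residuals. The constant is one, for all vocabularies and sequence lengths, with no bound on likelihood ratios. In particular, the classical variance-reduction law holds in log-loss for a nonlinear operator, whereas linear and geometric pooling can miss it by a factor equal to the number of teachers.

We then determine all continuous, monotone, homogeneous guarantees, expressed through the teachers' losses, that a token-level operator can offer at every sequence length. A concave guarantee is attainable exactly when it passes a two-point test on the real line. Finally, the directional bounds of high-dimensional robust statistics transfer at a cost of order $\log V$ on a vocabulary of size $V$, and this order is optimal.
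\end{abstract}

\begin{IEEEkeywords}
Knowledge Distillation, Opinion Pooling, Relative Entropy, Variance Reduction, Deviance Residuals, Robust Aggregation
\end{IEEEkeywords}

\subsection*{Why a Transfer Principle Is Needed}
KL divergence is approximately quadratic only when all likelihood ratios are close to one. Language models can disagree by many orders of magnitude on rare tokens, so a quadratic approximation does not justify applying ensemble theory to them. We replace the approximation by a global inequality.

\section{Introduction}

Multi-teacher distillation combines $K$ predictive distributions into a single target for a student. Flouro and Chadwick~\cite{fc} propose five axioms for this step and study variance reduction, a Jensen bound on log-loss, and attenuation of unsafe tokens. Their proofs use linear aggregation, and they leave variance bounds for nonlinear operators open.

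Behind these results lies a broader question: \emph{Which log-loss guarantees can an aggregation operator provide, and which operator provides them?} We answer it by a reduction to the problem of combining $K$ real numbers.

\subsection{Motivation: The Limits of the Jensen Bound}

The Jensen bound says that the aggregate is no worse than the average teacher. It leaves three needs unmet.
\begin{enumerate}
\item \emph{Error Cancellation:} Unrelated errors should reduce the loss by a factor of $K$.
\item \emph{Unreliable Teachers:} A few very poor teachers should not ruin the aggregate.
\item \emph{Unknown Specialization:} The appropriate weights may change with the context and be unknown to the operator.
\end{enumerate}

\subsection{Related Work}

For squared error, the gain from averaging is given by the ambiguity decomposition~\cite{kv}. Its KL analogue is an identity for geometric pooling~\cite{heskes,wood}, which does not by itself give a rate in $K$. Power means were studied by Amari~\cite{amari}. The closest recent result is that of Razafindralambo et al.~\cite{raz}: normalized power means satisfy the Jensen bound exactly for orders in $[0,1]$. We allow arbitrary operators and a general class of bounds. Consensus among teachers has also been proposed as a defense in distillation~\cite{narang}. Robust aggregation is well developed in Euclidean space~\cite{allouah,lm,dl}, and we carry bounds of that kind over to log-loss. A logarithmic price for high-confidence KL estimation is known in the different setting of multinomial samples~\cite{mourtada}.

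Several ingredients are classical. Deviance residuals come from generalized linear models~\cite{mn}, and Harremo\"es~\cite{harremoes} uses them for tail inequalities. Defining an estimate as a root of a residual equation goes back at least to Huber~\cite{huber}. Our key lemma is a convex-transform comparison in the spirit of van Zwet~\cite{vz}, and our local lower bounds are two-point arguments in the manner of Le Cam. To our knowledge, the lemma, the two transfer theorems and the characterization are new.

\subsection{Transfer Approach}

A teacher's loss is the squared length of its vector of deviance residuals. That vector depends nonlinearly on the unknown target, so an operator cannot compute it. We show that changing the target transforms the residuals of a token by a convex or a concave function, according to the direction of the change. As a result, a value that balances its own residuals is good for every target at once.

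\subsection{Contributions}
\begin{enumerate}
\item An exact transfer theorem from squared error to log-loss (Theorem~\ref{thm:transfer})
\item Variance, robustness and safety guarantees that follow from it (Section~\ref{sec:guar})
\item A characterization of the attainable log-loss guarantees (Theorem~\ref{thm:class})
\item A proof that the weight monotonicity axiom of~\cite{fc} obstructs improvement on Jensen (Theorem~\ref{thm:rigid})
\item A directional transfer theorem with optimal vocabulary dependence (Theorems~\ref{thm:dir} and~\ref{thm:lower})
\end{enumerate}

\section{Residual Framework for Multi-Teacher Aggregation}

\subsection{Setup and Notation}

\begin{definition}[Multi-Teacher Setting]
The vocabulary $\V$ has $V\ge2$ tokens. The \emph{teachers} $p_1,\dots,p_K$ are strictly positive distributions on $\V$, taken after any temperature scaling. An \emph{operator} $G$ is any map from teachers to a distribution $q$. The \emph{target} $p$ is an arbitrary distribution, which the operator does not see. Teacher $k$ has loss $\ell_k=\KL(p\|p_k)$.
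\end{definition}

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\e_i$ is a standard basis vector. For numbers $a,x\ge0$ put
\[
d(a\|x)=a\log(a/x)-a+x,
\]
with $d(0\|x)=x$, and $d(a\|0)=\infty$ for $a>0$. For nonnegative vectors put $D(a\|x)=\sum_i d(a(i)\|x(i))$. Write $|a|=\sum_i a(i)$ and $\hat a=a/|a|$. For nonzero $a$ and $x$, direct expansion gives
\begin{equation}\label{eq:norm}
D(a\|x)=|a|\KL(\hat a\|\hat x)+d\bigl(|a|\,\big\|\,|x|\bigr).
\end{equation}
We also use the standard comparison with Hellinger distance, for numbers $a\ge0$ and $x>0$:
\begin{equation}\label{eq:hell}
(\sqrt a-\sqrt x)^2\le d(a\|x)\le\bigl(2+\log_+(a/x)\bigr)(\sqrt a-\sqrt x)^2 .
\end{equation}
To check it, take $x=1$ and $a=z^2$. The left inequality is $\log z\ge1-1/z$. In the right inequality, the gap and its derivative vanish at $z=1$. Its second derivative is $-4\log z\ge0$ for $z<1$ and $6-4/z-2/z^2\ge0$ for $z>1$.

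\begin{definition}[Deviance Residual]
For $a\ge0$ and $x>0$, let
\[
\psi_a(x)=\sgn(x-a)\sqrt{d(a\|x)}.
\]
The \emph{residual} of teacher $k$ at a reference $a\in[0,\infty)^\V$ is the vector $r_k^a(i)=\psi_{a(i)}(p_k(i))$. We abbreviate $r_k=r_k^p$, so that $\|r_k\|^2=\ell_k$.
\end{definition}

The function $\psi_a(x)$ is jointly continuous, strictly increasing in $x$, and strictly decreasing in $a$.

\subsection{Location Rules and Their Lifts}

\begin{definition}[Location Rule]
A \emph{location rule} is a map $\tau:\R^K\to\R$ with two properties:
\begin{itemize}
\item Monotonicity: $\tau$ is nondecreasing in each coordinate.
\item Equivariance: $\tau(cx+b\one)=c\tau(x)+b$ for $c\ge0$ and $b\in\R$.
\end{itemize}
The rule is \emph{odd} if $\tau(-x)=-\tau(x)$. Applied to $K$ vectors, it acts token by token.
\end{definition}

Weighted means, quantiles, trimmed means, the Hodges--Lehmann estimator and the median of means are location rules. Every location rule is $1$-Lipschitz in the maximum norm, and it increases strictly when all of its arguments do.

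\begin{definition}[Lifted Operator]
For $x\in(0,\infty)^K$, let $M_\tau(x)$ be the solution $M>0$ of
\begin{equation}\label{eq:root}
\tau\bigl(\psi_M(x_1),\dots,\psi_M(x_K)\bigr)=0 .
\end{equation}
The \emph{lift} $G_\tau$ computes $\tilde q(i)=M_\tau(p_1(i),\dots,p_K(i))$ and returns $q=\tilde q/|\tilde q|$.
\end{definition}

The left side of~\eqref{eq:root} is continuous and strictly decreasing in $M$. It is nonnegative at $\min_kx_k$ and nonpositive at $\max_kx_k$. The root is therefore unique, depends continuously on $x$, and can be found by bisection.

\begin{example}[Two Teachers]
For the average of two numbers,~\eqref{eq:root} reads $d(M\|x_1)=d(M\|x_2)$. For $x_1\ne x_2$ its solution is the logarithmic mean $(x_1-x_2)/(\log x_1-\log x_2)$.
\end{example}

\section{Transfer and Optimality Theorems}

\subsection{Comparison of Residuals}

\begin{lemma}[Tangent Inequality]\label{lem:tan}
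Each $\psi_a$ is smooth on $(0,\infty)$ with $\psi_a'>0$. For $0\le a<b$ and $x,y>0$,
\begin{equation}\label{eq:tan}
\frac{\psi_a(x)-\psi_a(y)}{\psi_a'(y)}\ \ge\ \frac{\psi_b(x)-\psi_b(y)}{\psi_b'(y)} .
\end{equation}
\end{lemma}

\begin{proof}
Define the smooth positive function
\[
F(t)=\frac{e^t-1-t}{(e^t-1)^2}=\int_0^1\frac{s\,ds}{1-s+se^t}
=\int_{\R}\frac{du}{(1+e^{-u})^2\,(1+e^{u+t})},
\]
where $F(0)=1/2$ and the last step substitutes $s=1/(1+e^{-u})$. The last integrand is jointly log-concave in $(u,t)$, since $z\mapsto\log(1+e^z)$ is convex. Pr\'ekopa's theorem~\cite{prekopa} states that marginals of log-concave functions are log-concave. Hence $F$ is log-concave.

Let $H(t)=(e^t-1)\sqrt{F(t)}$. Differentiating $H^2=e^t-1-t$ gives $H'=1/(2\sqrt F)$, so $H'$ is positive and log-convex. For $a>0$ we have $\psi_a(x)=\sqrt a\,H(\log(x/a))$. With $t=\log(x/b)$,
\[
\frac{\psi_a'(x)}{\psi_b'(x)}=\sqrt{\frac ab}\;\frac{H'(t+\log(b/a))}{H'(t)},
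\]
which is nondecreasing in $x$ by log-convexity. Thus $\psi_a'(x)/\psi_a'(y)-\psi_b'(x)/\psi_b'(y)$ is nonnegative for $x\ge y$ and nonpositive for $x\le y$. Integration from $y$ to $x$ gives~\eqref{eq:tan}.

Finally, $\psi_0(x)=\sqrt x$. The identity
\begin{equation}\label{eq:der}
2\psi_a(y)\psi_a'(y)=1-a/y
\end{equation}
shows that $\psi_a'(y)\to\psi_0'(y)$ as $a\downarrow0$, so the case $a=0$ follows by a limit.
\end{proof}

\subsection{The Transfer Theorem}

\begin{theorem}[Exact Transfer]\label{thm:transfer}
Let $\tau$ be a location rule and $q=G_\tau(p_1,\dots,p_K)$. For every target $p$,
\begin{equation}\label{eq:main}
\KL(p\|q)\ \le\ \|\tau(r_1,\dots,r_K)\|^2 .
\end{equation}
More generally, every nonzero reference $a$ satisfies
\[
|a|\KL(\hat a\|q)\le D(a\|\tilde q)\le\|\tau(r_1^a,\dots,r_K^a)\|^2 .
\]
\end{theorem}

\begin{proof}
Fix $x\in(0,\infty)^K$ and let $M=M_\tau(x)$. We claim that for every number $a\ge0$,
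\begin{equation}\label{eq:token}
d(a\|M)\le\tau\bigl(\psi_a(x_1),\dots,\psi_a(x_K)\bigr)^2 .
\end{equation}
This is trivial for $a=M$. Otherwise put $c=\psi_a'(M)/\psi_M'(M)>0$.

If $a<M$, Lemma~\ref{lem:tan} with $b=y=M$ gives $\psi_a(x_k)\ge\psi_a(M)+c\,\psi_M(x_k)$ for all $k$. Monotonicity, equivariance and~\eqref{eq:root} yield
\[
\tau\bigl(\psi_a(x_1),\dots,\psi_a(x_K)\bigr)\ge\psi_a(M)>0 .
\]
If $a>M$, the lemma for the pair $M<a$ at $y=M$ gives $\psi_a(x_k)\le\psi_a(M)+c\,\psi_M(x_k)$. The value of $\tau$ is then at most $\psi_a(M)<0$. In both cases squaring proves~\eqref{eq:token}. Sum over tokens and apply~\eqref{eq:norm}.
\end{proof}

An operator also acts on sequences. Given strictly positive laws $P_1,\dots,P_K$ on $\V^n$, its aggregate $Q$ at \emph{horizon} $n$ has conditionals $Q(\cdot|h)=G(P_1(\cdot|h),\dots,P_K(\cdot|h))$ at each prefix $h$.

\begin{corollary}[Sequence-Level Transfer]\label{cor:seq}
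For any law $P$ on $\V^n$, set $R_k(h,i)=\sqrt{P(h)}\,\psi_{P(i|h)}(P_k(i|h))$, where $h$ ranges over prefixes of length less than $n$ with $P(h)>0$. Then $\|R_k\|^2=\KL(P\|P_k)$, and the aggregate under $G_\tau$ satisfies
\[
\KL(P\|Q)\le\|\tau(R_1,\dots,R_K)\|^2 .
\]
\end{corollary}

\begin{proof}
The chain rule gives $\KL(P\|Q)=\sum_hP(h)\KL(P(\cdot|h)\|Q(\cdot|h))$, and likewise for $P_k$. Apply~\eqref{eq:main} at each prefix and move $\sqrt{P(h)}$ inside $\tau$.
\end{proof}

\subsection{Optimality}

Let $u$ be uniform on $\V$, and let $u_s=u+s(\e_1-\e_2)/\sqrt V$. Fix $x\in\R^K$ and $b\in\R$. For teachers $u_{tx_k}$ and target $u_{tb}$, Taylor expansion gives, as $t\downarrow0$,
\begin{equation}\label{eq:local}
r_k/t\to(x_k-b)(\e_1-\e_2)/\sqrt2,\qquad \ell_k/t^2\to(x_k-b)^2 .
\end{equation}

\begin{lemma}[Two-Point Bound]\label{lem:two}
For any distributions $q_t$ and any $b,b'\in\R$,
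\[
\liminf_{t\downarrow0}\ t^{-1}\Bigl(\sqrt{\KL(u_{tb}\|q_t)}+\sqrt{\KL(u_{tb'}\|q_t)}\Bigr)\ge|b-b'| .
\]
\end{lemma}

\begin{proof}
Along a sequence on which the expression is bounded, Pinsker's inequality gives $q_t\to u$. Each divergence is then $(1+o(1))V/2$ times the squared Euclidean distance. Apply the triangle inequality.
\end{proof}

\begin{proposition}[No Slack]
Let $\tau$ be odd, and let $\beta:\R^K\to[0,\infty)$ be continuous and positively homogeneous with $\beta\le|\tau|$. If some operator always satisfies~\eqref{eq:main} with $\beta$ in place of $\tau$, then $\beta=|\tau|$.
\end{proposition}

\begin{proof}
Use~\eqref{eq:local} with $b=\tau(x)$ and with $b'=0$. Since $\beta(\pm(x-b\one))=0$, the first target has loss $o(t^2)$. Lemma~\ref{lem:two} then gives $\tau(x)^2\le(\beta(x)^2+\beta(-x)^2)/2$, which forces $\beta(x)=|\tau(x)|$.
\end{proof}

\section{Theoretical Guarantees for Lifted Operators}\label{sec:guar}

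\subsection{Variance Reduction in Log-Loss}

For a probability vector $w$, the \emph{lifted mean} is the lift of $\tau(x)=\sum_kw_kx_k$.

\begin{corollary}[Bias--Variance Law]\label{cor:var}
The lifted mean satisfies
\[
\KL(p\|q)\le\sum_{j,k}w_jw_k\langle r_j,r_k\rangle\le\Bigl(\sum_kw_k\sqrt{\ell_k}\Bigr)^2\le\sum_kw_k\ell_k .
\]
If the teachers are random and pairwise independent, with $\E\ell_k<\infty$, then
\[
\E\KL(p\|q)\le\Bigl\|\sum_kw_k\E r_k\Bigr\|^2+\sum_kw_k^2\,\E\|r_k-\E r_k\|^2 .
\]
\end{corollary}

\begin{proof}
Expand the bound $\|\sum_kw_kr_k\|^2$ from~\eqref{eq:main}. The first display follows by Cauchy--Schwarz and the second by taking expectations.
\end{proof}

\begin{definition}[Teacher Population]\label{def:pop}
Let the teachers be i.i.d.\ with $\E\log(1/p_1(i))<\infty$ for all $i$. Their \emph{center} is the reference $a$ with $\E r_1^a=0$. Their \emph{covariance} is $\Sigma=\E\,r_1^a(r_1^a)^{\!\top}$.
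\end{definition}

The center exists and is unique, because $\E\psi_s(p_1(i))$ is continuous and strictly decreasing in $s$, positive at $0$ and negative at $1$. Theorem~\ref{thm:transfer} gives
\begin{equation}\label{eq:pop}
\E\KL(\hat a\|q)\le\frac{\tr\Sigma}{|a|}\sum_kw_k^2 .
\end{equation}
By~\eqref{eq:norm} and~\eqref{eq:hell}, $(1-\sqrt{|a|})^2\le\tr\Sigma$, so $|a|$ is close to one when the variance is small. Inequality~\eqref{eq:pop} is a nonlinear, log-loss form of the $\sum_kw_k^2$ law in~\cite{fc}, with variance measured in residuals.

\begin{example}[Classical Pools Lose a Factor of $K$]\label{ex:pools}
Take equal weights and tokens $0,\dots,K$. Token $0$ always receives the remaining mass.
\begin{itemize}
\item \emph{Linear pooling.} Let $p=\e_0$. Teacher $k$ puts $\gamma$ on token $k$ and $\gamma^2$ on each other nonzero token. As $\gamma\to0$, the linear pool has loss asymptotic to $\gamma$, as does each teacher. The bound~\eqref{eq:main} for the lifted mean is asymptotic to $\gamma/K$.
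\item \emph{Geometric pooling.} Let $p$ put $\gamma$ on each nonzero token, and let teacher $k$ lower token $k$ to $\gamma e^{-L}$. As $\gamma\to0$ and then $L\to\infty$, the geometric pool has loss asymptotic to $\gamma L$, as does each teacher. The bound for the lifted mean is asymptotic to $\gamma L/K$.
\end{itemize}
The lifted mean thus corrects both spurious tokens and omitted tokens.
\end{example}

\subsection{Robustness to Corrupted Teachers}

Following~\cite{allouah}, call $\tau$ \emph{$(f,\kappa)$-robust} if $(\tau(x)-\bar x_S)^2\le\kappa|S|^{-1}\sum_{k\in S}(x_k-\bar x_S)^2$ for all $x$ and all sets $S$ of $K-f$ indices. Here a bar denotes the average over $S$. It is shown in~\cite{allouah} that the trimmed mean has this property with $\kappa=O(f/K)$ when $f\le K/3$.

\begin{corollary}[Preservation of the Robustness Coefficient]\label{cor:rob}
If a location rule is $(f,\kappa)$-robust, its lift satisfies, for every $p$ and every such $S$,
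\[
\sqrt{\KL(p\|q)}\le\|\bar r_S\|+\Bigl(\frac{\kappa}{|S|}\sum_{k\in S}\|r_k-\bar r_S\|^2\Bigr)^{1/2}.
\]
\end{corollary}

\begin{proof}
Sum the defining inequality over tokens, then use~\eqref{eq:main} and the triangle inequality.
\end{proof}

\subsection{Safety Attenuation}

\begin{corollary}[Quadratic Attenuation]
Let $B$ be the right side of~\eqref{eq:main} for any target. For every set $A$ of tokens,
\[
q(A)\le e^{B+\sqrt{2B}}\sum_{i\in A}\tau\Bigl(\sqrt{p_1(i)},\dots,\sqrt{p_K(i)}\Bigr)^2 .
\]
For the lifted mean, the sum is at most $\bigl(\sum_kw_k\sqrt{p_k(A)}\bigr)^2$.
\end{corollary}

\begin{proof}
By~\eqref{eq:token} with $a=0$, the sum bounds $\tilde q(A)$. This suffices if $|\tilde q|\ge1$. If $|\tilde q|=e^{-s}$ with $s>0$, then~\eqref{eq:norm} gives $B\ge e^{-s}-1+s\ge s^2/(2+s)$, so $s\le B+\sqrt{2B}$. The last claim is the triangle inequality in $\R^A$.
\end{proof}

When $B$ is small, unsafe mass that comes only from teacher $k$ is therefore multiplied by at most about $w_k^2$. Linear pooling multiplies it by $w_k$.

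\section{Characterization of Attainable Guarantees}

\subsection{The Two-Point Test}

\begin{definition}[Guarantee]
A \emph{guarantee} is a continuous, coordinatewise nondecreasing function $\Phi:[0,\infty)^K\to[0,\infty)$ with $\Phi(c\ell)=c\Phi(\ell)$ for $c\ge0$. An operator \emph{attains} $\Phi$ if $\KL(p\|q)\le\Phi(\ell_1,\dots,\ell_K)$ for all teachers and targets. It attains $\Phi$ \emph{at every horizon} if the same holds for sequence laws on $\V^n$, for all $n$.
\end{definition}

Put $\nu(z)=\sqrt{\Phi(z_1^2,\dots,z_K^2)}$. We say that $\Phi$ \emph{passes the two-point test} if
\begin{equation}\label{eq:test}
\nu(z)+\nu(\one-z)\ge1\qquad\text{for all }z\in[0,1]^K .
\end{equation}
For real numbers under squared error the test is plainly necessary, since one estimate must serve both the truth $0$ and the truth $1$.

\begin{theorem}[Attainable Guarantees]\label{thm:class}
Fix any $V\ge2$.
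\begin{enumerate}
\item A concave guarantee is attained by some operator if and only if it passes the two-point test. In that case a lifted operator attains it at every horizon.
\item An arbitrary guarantee $\Phi$ is attainable at every horizon if and only if $\Phi\ge\Phi_0$ for some concave guarantee $\Phi_0$ that passes the test.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity of the test.} Apply~\eqref{eq:local} and Lemma~\ref{lem:two} with $x=z$, $b=0$ and $b'=1$. Continuity and homogeneity of $\Phi$ give~\eqref{eq:test}.

\emph{From the test to a location rule.} Suppose $\Phi$ passes the test. Write $x_\pm$ for the coordinatewise positive and negative parts, and define
\[
U(x)=\inf_{t\in\R}\bigl[t+\nu((x-t\one)_+)\bigr].
\]
We claim that $-\nu(x_-)\le U(x)\le\nu(x_+)$. The upper bound comes from $t=0$. For the lower bound, the bracket is nonnegative when $t\ge0$. When $t=-s<0$, put $z=\min(x_-/s,\one)$. Then $x_-\ge sz$ and $(x+s\one)_+\ge s(\one-z)$, so~\eqref{eq:test} gives $\nu(x_-)+\nu((x+s\one)_+)\ge s$. This proves the claim.

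The function $U$ is monotone and equivariant by its definition. Hence $\tau(x)=(U(x)-U(-x))/2$ is an odd location rule, and
\begin{equation}\label{eq:dom}
\tau(x)^2\le\Phi(x_1^2,\dots,x_K^2).
\end{equation}

\emph{Sufficiency.} A concave guarantee is superadditive. Corollary~\ref{cor:seq} and~\eqref{eq:dom} therefore give
\[
\KL(P\|Q)\le\sum_{h,i}\Phi\bigl(R_1(h,i)^2,\dots,R_K(h,i)^2\bigr)\le\Phi\bigl(\|R_1\|^2,\dots,\|R_K\|^2\bigr).
\]
This completes part 1 and the ``if'' direction of part 2.

\emph{Long horizons force concavity.} Let $G$ attain $\Phi$ at every horizon. Each one-step instance yields a pair $(\ell,L)$ with $L=\KL(p\|q)$. These pairs add under products of instances, so every finite sum of them satisfies $L\le\Phi(\ell)$. By homogeneity and continuity, so does every point of the closed convex cone $\mathcal C$ that they generate. Define
\[
\Phi_0(\ell)=\max\{L:(\ell',L)\in\mathcal C,\ \ell'\le\ell\}.
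\]
The maximum is over a nonempty compact set. The function $\Phi_0$ is concave, homogeneous and nondecreasing, with $0\le\Phi_0\le\Phi$. It is upper semicontinuous by compactness. It is lower semicontinuous because $\ell^{(n)}\to\ell$ implies $\ell^{(n)}\ge(1-\epsilon)\ell$ eventually, for each $\epsilon>0$. Thus $\Phi_0$ is a guarantee. By construction $G$ attains it, so it passes the test.
\end{proof}

\begin{corollary}[Exact Constants]\label{cor:const}
\leavevmode
\begin{enumerate}
\item \emph{Power means.} Let $K$ be even and $0<s\le1$. The guarantee $C(K^{-1}\sum_k\ell_k^s)^{1/s}$ is attainable exactly when $C\ge\max(1,2^{1/s-2})$.
\item \emph{Unknown weights.} Let $W$ be a nonempty compact set of probability vectors. The guarantee $C\min_{w\in W}\sum_kw_k\ell_k$ is attainable exactly when $C\,\omega(W)\ge1$, where, with $0/0=0$,
\[
\omega(W)=\inf_{w,w'\in W}\ \inf_{0<\lambda<1}\ \sum_k\frac{w_kw_k'}{\lambda w_k'+(1-\lambda)w_k}.
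\]
\end{enumerate}
\end{corollary}

\begin{proof}
Both guarantees are concave, so we only need to evaluate the test.

In part 1, $\nu/\sqrt C$ is the power mean of order $2s$. For $s\ge1/2$, Minkowski's inequality shows that the minimum in~\eqref{eq:test} is $\sqrt C$. For $s<1/2$, the left side is concave and is minimized at a vertex. At a vertex with a fraction $\alpha$ of ones it equals $\sqrt C\,(\alpha^{1/(2s)}+(1-\alpha)^{1/(2s)})$, which is least at $\alpha=1/2$.

In part 2, use $(X+Y)^2=\inf_\lambda[X^2/\lambda+Y^2/(1-\lambda)]$ for $X,Y\ge0$. The minimum of $w_kz_k^2/\lambda+w_k'(1-z_k)^2/(1-\lambda)$ over $z_k\in[0,1]$ is the $k$th summand in $\omega(W)$.
\end{proof}

\subsection{The Cost of Weight Monotonicity}

Axiom 3 of~\cite{fc} requires that a small transfer of weight from teacher $k$ to teacher $j$ does not decrease $q(i)$ when $p_j(i)>p_k(i)$. Axiom 4 requires joint continuity. The next proof uses the functional-equation method of Acz\'el and Wagner~\cite{aw}.

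\begin{theorem}[Jensen Barrier]\label{thm:rigid}
Let $K,V\ge3$. Suppose a family of operators $G(\cdot\,;w)$ satisfies these two axioms and returns $p_k$ when $w=\e_k$. If $G(\cdot\,;w)$ attains $\Phi$ at every horizon, then
\[
\Phi(\ell)\ge\sum_kw_k\ell_k\qquad\text{whenever}\quad 2\max_k\ell_k\le\sum_k\ell_k .
\]
\end{theorem}

\begin{proof}
By continuity, Axiom 3 extends to transfers of any feasible size. If $p_j(i)=p_k(i)$, break the tie in either direction and pass to the limit. It follows that transfers between tied teachers leave $q(i)$ unchanged.

Fix $j\ne k$, a small $\delta>0$, and a positive distribution $v$ with $v(1)=1-\delta^2$. Let $p_j=v+\delta(\e_2-\e_1)$ and $p_k=v+\delta(\e_3-\e_1)$, and let all other teachers equal $v$. As the weights vary, the ties force
\[
q(1)=v(1)-g_1(w_j+w_k),\qquad q(2)=v(2)+g_2(w_j),\qquad q(3)=v(3)+g_3(w_k),
\]
and $q(i)=v(i)$ for all other tokens. The functions $g_1,g_2,g_3$ are continuous, vanish at $0$, and equal $\delta$ at $1$. Normalization gives $g_1(s+t)=g_2(s)+g_3(t)$ for $s,t\ge0$ with $s+t\le1$. The three functions therefore coincide and are additive, so each is $s\mapsto\delta s$.

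The proof of Theorem~\ref{thm:class} supplies a concave $\Phi_0\le\Phi$ attained by $G(\cdot\,;w)$. Take the target $\e_1$, divide all losses by $\delta$, and let $\delta\to0$. This gives $\Phi_0(\e_j+\e_k)\ge w_j+w_k$. The vectors $\e_j+\e_k$ are the vertices of $\{\ell\in[0,1]^K:\sum_k\ell_k=2\}$, so they generate the stated cone. Superadditivity completes the proof.
\end{proof}

\begin{remark}[Size of the Gap]
With equal weights and $\ell=(1,1,0,\dots,0)$, such an operator can guarantee no better than $2/K$. The lifted mean guarantees $4/K^2$. In particular, the lifted mean does not satisfy Axiom 3 when $K,V\ge3$.
\end{remark}

\section{Directional Transfer and Vocabulary Dependence}

Under corruption, Corollary~\ref{cor:rob} pays for the total variance of the teachers. Multivariate estimators in Euclidean space pay only for the variance in the worst direction~\cite{lm,dl}. We now determine the cost of obtaining this improvement in log-loss.

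\subsection{Upper Bound}

\begin{theorem}[Directional Transfer]\label{thm:dir}
Let $\tau$ be an odd location rule, and put
\[
\Delta(a)=\sup_{\|\theta\|\le1}\tau\bigl(\langle\theta,r_1^a\rangle,\dots,\langle\theta,r_K^a\rangle\bigr)^2,\qquad C_V=38+18\log(2V).
\]
There is an operator with $|a|\KL(\hat a\|q)\le C_V\Delta(a)$ for all teachers and all nonzero references $a$.
\end{theorem}

\begin{proof}
\emph{Step 1: two references.} We show that for any references $a,b$, some vector $y$ satisfies
\begin{equation}\label{eq:pair}
D(a\|y)\le\Delta(a),\qquad D(b\|y)\le\Delta(b).
\end{equation}
For $0<\lambda<1$ let $y=\lambda a+(1-\lambda)b$. Put $v(i)=\psi_{a(i)}(y(i))$ and $v'(i)=\psi_{b(i)}(y(i))$, both taken as zero where $a(i)=b(i)$. At any other token, suppressing $i$,~\eqref{eq:der} gives
\[
\lambda v\,\psi_a'(y)=-(1-\lambda)v'\,\psi_b'(y),
\]
and this number has the sign of $b-a$. By Lemma~\ref{lem:tan}, its product with the left side minus the right side of~\eqref{eq:tan} is nonnegative, in either order of $a$ and $b$. That is,
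\[
\lambda v\,(\psi_a(x)-v)+(1-\lambda)v'\,(\psi_b(x)-v')\ge0\qquad(x>0).
\]
Set $x=p_k(i)$ and sum over tokens. For every $k$,
\[
\lambda\langle v,r_k^a\rangle+(1-\lambda)\langle v',r_k^b\rangle\ge\lambda\|v\|^2+(1-\lambda)\|v'\|^2 .
\]
If $z+z'\ge c\one$, then $\tau(z)\ge\tau(c\one-z')=c-\tau(z')$. Consequently
\[
\lambda\|v\|\sqrt{\Delta(a)}+(1-\lambda)\|v'\|\sqrt{\Delta(b)}\ge\lambda\|v\|^2+(1-\lambda)\|v'\|^2 .
\]
Since $\|v\|^2=D(a\|y)$ and $\|v'\|^2=D(b\|y)$, at least one inequality in~\eqref{eq:pair} holds for each $\lambda$. The first also holds at $\lambda=1$, and the second at $\lambda=0$. Each defines a closed subset of $[0,1]$ by lower semicontinuity. By connectedness, the two subsets meet.

\emph{Step 2: finitely many references.} In a finite family, let $b$ minimize $\Delta$, and put $x=b+(\Delta(b)/V)\one$. For any member $a$, take $y$ from~\eqref{eq:pair}. By~\eqref{eq:hell},
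\[
\|\sqrt a-\sqrt x\|\le\|\sqrt a-\sqrt y\|+\|\sqrt y-\sqrt b\|+\|\sqrt b-\sqrt x\|\le3\sqrt{\Delta(a)} .
\]
Also $y(i)\le2b(i)+2\Delta(b)\le Lx(i)$, where $L=2V$. If $x(i)=0$, then $y(i)=a(i)=0$ and the token contributes nothing. The remaining tokens fall into two cases, where we again suppress $i$.
\begin{itemize}
\item If $a\le e^2L^2x$, then $d(a\|x)\le(4+2\log L)(\sqrt a-\sqrt x)^2$ by~\eqref{eq:hell}.
\item Otherwise $\log(a/y)\ge2+\log L$, and
\[
d(a\|x)\le a\log(a/x)\le a\bigl(\log(a/y)+\log L\bigr)\le2a\bigl(\log(a/y)-1\bigr)\le2d(a\|y).
\]
\end{itemize}
Summation gives $D(a\|x)\le(9(4+2\log L)+2)\Delta(a)=C_V\Delta(a)$.

\emph{Step 3: all references.} The sets $\{x\ge0:D(a\|x)\le C_V\Delta(a)\}$ are compact. By Step 2 they have the finite intersection property, so they share a point $x$. Taking $a=\one$ shows that $x$ is strictly positive. Return $\hat x$ and apply~\eqref{eq:norm}.
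\end{proof}

\begin{remark}[Non-Concave Guarantees]
Inequality~\eqref{eq:dom} did not use concavity, and it implies $\Delta(p)\le\Phi(\ell)$. In one step, every guarantee that passes the two-point test is therefore attainable up to the factor $C_V$.
\end{remark}

\begin{corollary}[Sub-Gaussian Robust Aggregation]\label{cor:subg}
Draw $K$ teachers from a population with center $a$ and covariance $\Sigma$. Let $m$ be an odd divisor of $K$, and let an adversary who sees the teachers replace at most $m/4$ of them. There is an operator, not depending on the population, such that with probability at least $1-e^{-m/32}$,
\[
|a|\KL(\hat a\|q)\le C_V\rho^2,\qquad \rho=64\sqrt{\frac{\tr\Sigma}{K}}+8\sqrt{\frac{m\|\Sigma\|}{K}} .
\]
\end{corollary}

\begin{proof}
Let $\tau$ be the median of the means of $m$ equal blocks. It suffices to show $\Delta(a)\le\rho^2$, for which we follow the Euclidean argument of~\cite{lm,dl}. The case $\Sigma=0$ is immediate.

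The uncorrupted block means $Z_1,\dots,Z_m$ of the residuals $r_k^a$ are independent and centered, with covariance $m\Sigma/K$. Let $\phi(t)=\min(1,(2t/\rho-1)_+)$ and $Y=\sup_{\|\theta\|\le1}\sum_j\phi(\langle\theta,Z_j\rangle)$. Chebyshev's inequality gives $\E\phi(\langle\theta,Z_j\rangle)\le4m\|\Sigma\|/(K\rho^2)\le1/16$. Since $\phi$ is $(2/\rho)$-Lipschitz, symmetrization and contraction~\cite{blm} with independent signs $\sigma_j$ give
\[
\E Y\le\frac m{16}+\frac4\rho\,\E\Bigl\|\sum_j\sigma_jZ_j\Bigr\|\le\frac m{16}+\frac{4m}\rho\sqrt{\frac{\tr\Sigma}K}\le\frac m8 .
\]
Changing one block changes $Y$ by at most $1$, so McDiarmid's inequality gives $\Pr(Y>m/4)\le e^{-m/32}$. When $Y\le m/4$, at most $m/2$ observed block means exceed $\rho$ in any one direction. Their median is then at most $\rho$, as $m$ is odd. Applying this to $\pm\theta$ gives $\Delta(a)\le\rho^2$.
\end{proof}

With $f$ corrupted teachers and $m$ of order $f+\log(1/\delta)$, the bound has order
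\[
\log V\cdot\frac{\tr\Sigma+\|\Sigma\|\,(f+\log(1/\delta))}{K}.
\]
This is the Euclidean rate multiplied by $\log V$.

\subsection{Matching Lower Bound}

\begin{theorem}[Necessity of the Logarithm]\label{thm:lower}
Let $V$ exceed a suitable absolute constant, and let $0<\epsilon<1/2$. For every $K$ and every operator, there are a population with $|a|\ge1/2$ and $\Sigma\ne0$, and an adversary replacing at most $2\epsilon K$ teachers, such that
\[
\KL(\hat a\|q)\ge\frac{\epsilon}{16}\,\|\Sigma\|\log V
\]
with probability at least $1/2-e^{-\epsilon K/3}$.
\end{theorem}

\begin{proof}
\emph{Populations.} Label the tokens $0,\dots,N$, where $N=V-1$, and take $\gamma>0$ small in terms of $\epsilon$ and $N$. Define $\xi\in(0,\gamma/N)$ by
\[
(1-\epsilon)\psi_{\gamma/N}(\gamma)+\epsilon\,\psi_{\gamma/N}(\xi)=0 .
\]
A solution exists because $\psi_{\gamma/N}(\xi)\to-\infty$ as $\xi\downarrow0$. Under a base law $\mu$, the masses of tokens $1,\dots,N$ are independent, each equal to $\gamma$ with probability $1-\epsilon$ and to $\xi$ otherwise. Token $0$ takes the rest. Let $\mu_j$ be $\mu$ conditioned on token $j$ having mass $\gamma$.

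The center $a_j$ of $\mu_j$ equals $\gamma$ at token $j$, equals $\gamma/N$ at the other nonzero tokens, and lies in $[1-N\gamma,1]$ at token $0$. The residuals at nonzero tokens are independent and centered, with variance at most $d(\gamma/N\|\gamma)(1-\epsilon)/\epsilon\le\gamma/\epsilon$. The residual at token $0$ is $O(N\gamma)$. For small $\gamma$ we thus have
\[
\|\Sigma\|\le2\gamma/\epsilon,\qquad |a_j|\ge1/2,\qquad \hat a_j(j)\ge\gamma/2,\qquad \sum_{i\ge1}\hat a_j(i)\le3\gamma .
\]

\emph{No output fits most populations.} Fix $q$ and put $s=\sum_{i\ge1}q(i)$. If $s>\gamma\sqrt N$, then~\eqref{eq:hell} and the triangle inequality give $\KL(\hat a_j\|q)\ge\gamma(N^{1/4}-\sqrt3)^2$ for every $j$. Otherwise at least half of the indices $j$ have $q(j)\le2\gamma/\sqrt N$. For those indices,
\[
\KL(\hat a_j\|q)\ge d\bigl(\hat a_j(j)\|q(j)\bigr)\ge\frac\gamma2\Bigl(\log\frac{\sqrt N}4-1\Bigr).
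\]
For large $V$, both bounds are at least $(\gamma/8)\log V\ge(\epsilon/16)\|\Sigma\|\log V$. By averaging, some $j$ incurs this loss with probability at least $1/2$ when the operator receives $K$ independent draws from $\mu$.

\emph{Adversary.} Draw the teachers from this $\mu_j$. Select each independently with probability $\epsilon$, and in each selected teacher move mass $\gamma-\xi$ from token $j$ to token $0$. The resulting teachers are i.i.d.\ with law $\mu$. By Chernoff's bound, more than $2\epsilon K$ are selected with probability at most $e^{-\epsilon K/3}$. On that event the adversary does nothing.
\end{proof}

For $K\ge V/\epsilon$ we have $\tr\Sigma/K\le\epsilon\|\Sigma\|$. For small $\epsilon$ and $m$ of order $\epsilon K$, Theorem~\ref{thm:lower} then matches Corollary~\ref{cor:subg} up to an absolute constant. Hence $C_V$ cannot be replaced by $o(\log V)$ in Theorem~\ref{thm:dir}.

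\section{Design Principles and Comparison to Classical Pooling}

First, \emph{choose the scalar rule} suited to the expected errors, and lift it. The cost is one scalar root per token. Table~\ref{tab:cmp} compares the lifted mean with the two classical pools.

Second, \emph{choose weights from the residual Gram matrix} when it can be estimated. Minimizing the first bound of Corollary~\ref{cor:var} is a convex quadratic program. In particular, some weighting strictly beats teacher $j$ whenever $\langle r_j,r_k\rangle<\ell_j$ for some $k$.

Third, \emph{describe uncertain specialization by a set of weights}. The operator of Corollary~\ref{cor:const} competes with the best weighting in that set at each context separately, with the smallest possible factor.

\begin{table}[ht]
\centering
\caption{Limiting Loss Relative to a Single Teacher in Example~\ref{ex:pools}}
\label{tab:cmp}
\begin{tabular}{lccc}
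\toprule
Error pattern & Linear pool & Geometric pool & Lifted mean\\
\midrule
Each teacher adds its own token & $1$ & $0$ & at most $1/K$\\
Each teacher omits its own token & $0$ & $1$ & at most $1/K$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Scope note.} The results concern the supervisory distribution and do not include the student's approximation or optimization error. The lifted operators are explicit. The operator of Theorem~\ref{thm:dir} is obtained by compactness, and we do not give an efficient algorithm for it.

\section{Conclusion}

Every location rule has a counterpart for probability distributions that inherits its squared-error bounds in log-loss with constant one. These counterparts attain every guarantee, in the sense of Theorem~\ref{thm:class}, that any token-level operator can attain at all horizons. Directional bounds transfer as well, at an unavoidable cost of order $\log V$.

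\end{document}
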